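\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathcal H}
\newcommand{\KK}{\mathcal K}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Fisher--Hartwig asymptotics at points of positive density of a general measure on the circle. Applications to a class of unitary random matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\renewcommand{\abstractname}{R\'esum\'e}
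\begin{abstract}
On multiplie une mesure positive finie quelconque sur le cercle par un poids de Fisher--Hartwig positif, \`a singularit\'es fix\'ees. Le quotient normalis\'e des d\'eterminants de Toeplitz a l'exposant classique en presque tout point o\`u la densit\'e est non nulle. Sous une condition de Dini quadratique aux points singuliers, et si les coefficients de Verblunsky tendent vers z\'ero, on obtient aussi la constante classique.
\end{abstract}

\renewcommand{\abstractname}{Abstract}
\begin{abstract}
Let $\mu$ be a finite positive measure on the circle, with density $w$ and Verblunsky coefficients $\gamma_n$. Let $\omega$ be a positive Fisher--Hartwig weight, with finitely many fixed integrable power singularities and jumps. We study the ratio of Toeplitz determinants $D_N(\omega\mu)/D_N(\mu)$. With no assumption on $\mu$, the suitably normalized ratio has the Fisher--Hartwig exponent when the singularities lie in a subset of full measure of $\{w>0\}$. A square Dini condition at the singular points gives the exact order. If also $\gamma_n\to0$, we obtain the Fisher--Hartwig constant. The classical formula for the ratio holds for almost all positions of the singularities if $\sum|\gamma_n|^2\log n<\infty$, and $\log n$ cannot be replaced by any $o(\log n)$. As an application, the central limit theorems of Keating--Snaith and Costin--Lebowitz hold for the unitary ensemble of every $\mu$, at almost all points of $\{w>0\}$.
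\end{abstract}

\noindent\textbf{Keywords.} Toeplitz determinants, Fisher--Hartwig singularities, orthogonal polynomials, unitary random matrices.

\section{Introduction}

A finite positive measure $\mu$ with infinite support on the unit circle $\T$ defines a generalized circular Dyson ensemble. The eigenvalues $\zeta_1,\dots,\zeta_N$ of a random unitary matrix $U_N$ from this ensemble have the law
\begin{equation}\label{law}
\frac1{N!\,D_N(\mu)}\prod_{j<k}|\zeta_j-\zeta_k|^2\prod_{k=1}^N d\mu(\zeta_k),
\qquad D_N(\mu)=\det\Big(\int\zeta^{k-j}d\mu\Big)_{0\le j,k<N}.
\end{equation}
Inserting a zero of fractional order in $\mu$ produces a moment of the characteristic polynomial. When $\mu$ has a smooth positive density $w$, the Fisher--Hartwig formula \cite{FH} gives, for $\alpha>-\frac12$,
\begin{equation}\label{FH1}
\E\,|\det(\xi-U_N)|^{2\alpha}=\frac{D_N(|\zeta-\xi|^{2\alpha}\mu)}{D_N(\mu)}
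\sim\frac{G(1+\alpha)^2}{G(1+2\alpha)}\Big(\frac{h_N}{w(\xi)}\Big)^{\alpha}N^{\alpha^2}.
\end{equation}
Here $G$ is the Barnes function and $h_N=D_{N+1}(\mu)/D_N(\mu)$. Such a zero raises two problems: the law of the eigenvalues near $\xi$, and the size of the normalizing constant \eqref{FH1}.

For the weight $|1-\zeta|^{2\alpha}c$, with $c$ regular and $|\alpha|<\frac12$, Rambour and Seghier \cite{RS} treat the first problem through the first column of the inverse Toeplitz matrix; see also \cite{MMS}. The first entry of that column has a relative correction $-\alpha^2/N$, which is the differential form of the exponent in \eqref{FH1}. Smoothness has since been removed from the first problem \cite{Lu,Da,ELS}. Eichinger, Luki\'c and Woracek \cite{ELW} obtain the limit of the Christoffel--Darboux kernel under a necessary and sufficient condition at the single point $\xi$.

The second problem has not followed this development. The proofs of the Fisher--Hartwig formula \cite{Wi,Ba,Eh,DIK1,DIK2} require at least the smoothness of the strong Szeg\H o theorem. For positive symbols, \cite{DIK2} assumes $\sum|k|^s|\widehat{\log w}(k)|<\infty$ with $s>1$. Integer exponents are an exception, because the moment is then determined by $h_N$ and the kernel near $\xi$. For $\alpha=1$, formula \eqref{FH1} is the theorem of M\'at\'e, Nevai and Totik \cite{MNT2}, valid almost everywhere when $\log w\in L^1$. A fractional moment depends on all scales between $1/N$ and $1$. We know of no earlier proof of \eqref{FH1} that covers even all positive H\"older continuous weights.

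In this article we treat the second problem for general measures, which may have gaps and a singular part. For one real exponent the results are the following.
\begin{itemize}
\item[i)] For every $\mu$ and almost every $\xi$ with $w(\xi)>0$, the moment in \eqref{FH1} is $h_N^\alpha N^{\alpha^2+o(1)}$ (Theorem \ref{T1}).
\item[ii)] If $w(\xi)>0$ and $\mu$ satisfies a square Dini condition at $\xi$, the moment is comparable to $h_N^\alpha N^{\alpha^2}$. If moreover the Verblunsky coefficients $\gamma_n$ tend to zero, then \eqref{FH1} holds (Theorem \ref{T2}).
\item[iii)] If $\sum|\gamma_n|^2\log n<\infty$, then \eqref{FH1} holds almost everywhere (Theorem \ref{T3}).
\item[iv)] The $o(1)$ in i) has no universal rate, and the logarithm in iii) is optimal. There are positive continuous weights for which \eqref{FH1} fails at every point and for every non-integer $\alpha>0$ (Theorem \ref{T4}).
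\end{itemize}
Theorems \ref{T1}--\ref{T3} are proved for any finite number of fixed singular points, with jumps allowed. The symbols are always positive, and merging singularities are not considered.

It follows that the central limit theorems of Keating and Snaith \cite{KS} and of Costin and Lebowitz \cite{CL} hold for every ensemble \eqref{law}, almost everywhere on $\{w>0\}$ (Theorem \ref{T5}). For counting functions, normality is known once the variance diverges \cite{So}; the new point is the value of the variance. The closest earlier results on intermediate scales are those of Breuer and Duits \cite{BrD}, which assume a rate of convergence of the recurrence coefficients.

The proof writes the logarithm of the ratio as an integral of variances over the exponents, and each variance as an integral over scales. The deviation from the Gaussian value at one scale is \emph{quadratic} in three consecutive Verblunsky coefficients of a M\"obius image of the measure. We bound these coefficients by a quantitative form of the argument of Rakhmanov and of M\'at\'e, Nevai and Totik \cite{Ra,MNT1}. The bound is variational, so it survives multiplication by the singular weight. The underlying principle, that absolutely continuous spectrum suppresses reflection, is due to Breimesser and Pearson \cite{BP} and Remling \cite{Re}. The example announced in iv) is constructed in the appendix.

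\section{Notations and definitions. Statement of the results}

\subsection{Notations. Definitions}

Let $m$ be normalized arc length, and write $\mu=w\,m+\mu_s$ with $w\not\equiv0$ and $\mu_s$ singular. Let $\Phi_n$ and $\varphi_n$ be the monic and the orthonormal polynomials of $\mu$, and $\varphi_n^*(z)=z^n\overline{\varphi_n(1/\bar z)}$. Put
\[
h_n=\int|\Phi_n|^2d\mu,\quad \gamma_n=-\overline{\Phi_{n+1}(0)},\quad
K_N(z,z')=\sum_{n<N}\varphi_n(z)\overline{\varphi_n(z')},\quad d\varrho_N=K_N(\zeta,\zeta)\,d\mu .
\]
Then $h_{n+1}=(1-|\gamma_n|^2)h_n$, and $\varrho_N$ is the mean counting measure of \eqref{law}. With the principal logarithm, set for $|z|\le1$
\[
X(z)=\sum_{k=1}^N\log(1-z\bar\zeta_k),\qquad M_N(z)=\E X(z)=\int\log(1-z\bar\zeta)\,d\varrho_N(\zeta).
\]
Let $P_z(\zeta)=(1-|z|^2)/|\zeta-z|^2$, and let $P[\,\cdot\,]$ denote the Poisson integral in the unit disc $\D$. We measure the oscillation of $\mu$ by
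\[
\HH(z)=1-\frac{P[\sqrt w](z)^2}{P[\mu](z)},\qquad \KK(z)=\log P[\mu](z)-P[\log w](z).
\]
The second function is the entropy of Bessonov and Denisov \cite{BeD}. It is finite only if $\log w\in L^1$. By the Cauchy--Schwarz and Jensen inequalities, $0\le\HH\le\min(1,\KK)$. Finally let
\[
I(\xi,t)=\{\zeta\in\T:|\zeta-\xi|\le t\},\qquad
\Lambda_N(\xi)=\sup_{0<t\le2}\frac{\varrho_{2N}(I(\xi,t))}{Nt}\ \ge1 .
\]

\begin{definition}
We call $\xi\in\T$ a \emph{Lebesgue point} if $0<w(\xi)<\infty$ and $|\mu-w(\xi)m|(I(\xi,t))=o(t)$ as $t\to0$. A Lebesgue point is \emph{typical} if $\Lambda_N(\xi)=O(\log^2N)$. It is a \emph{square Dini point} if
\[
\int_0^1\HH(r\xi)\,\frac{dr}{1-r}<\infty .
\]
\end{definition}

At a Lebesgue point, $P[\mu]\to w(\xi)$, $P[\sqrt w]\to\sqrt{w(\xi)}$ and $\HH\to0$ nontangentially. We have $P[\mu]\HH=\min_cP[(\sqrt w-c)^2]+P[\mu_s]$ and $\int_0^1P_{r\xi}(\zeta)(1-r)^{-1}dr\asymp|\zeta-\xi|^{-1}$. So $\xi$ is a square Dini point as soon as $0<w(\xi)<\infty$ and
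\begin{equation}\label{dini}
\int\frac{(\sqrt{w(\zeta)}-\sqrt{w(\xi)})^2}{|\zeta-\xi|}\,dm(\zeta)+\int\frac{d\mu_s(\zeta)}{|\zeta-\xi|}<\infty .
\end{equation}

Fix distinct points $\xi_1,\dots,\xi_J\in\T$. For $a\in\mathbb C^J$ with $\alpha_j:=\Re a_j>-\frac12$, put $|a|^2=\sum|a_j|^2$ and
\[
\omega(\zeta)=\prod_{j}\big|(1-\xi_j\bar\zeta)^{a_j}\big|^2
=\prod_j|\zeta-\xi_j|^{2\alpha_j}e^{-2\Im a_j\,\arg(1-\xi_j\bar\zeta)} .
\]
This is the general positive Fisher--Hartwig weight; $\Im a_j$ produces a jump at $\xi_j$. It is $\mu$-integrable when the $\xi_j$ are Lebesgue points. The classical theorem \cite{Wi,Ba} states that $D_N(\omega m)\sim\mathcal C\,N^{|a|^2}$, where
\begin{equation}\label{const}
\mathcal C=\prod_j\frac{|G(1+a_j)|^2}{G(1+2\alpha_j)}\ \prod_{j\ne l}(1-\xi_j\bar\xi_l)^{-a_j\bar a_l}.
\end{equation}
We remove the factor whose logarithm is linear in $a$, and define
\[
\mathcal Z_N=\frac{D_N(\omega\mu)}{D_N(\mu)}\,\exp\Big(-2\Re\sum_ja_jM_N(\xi_j)\Big).
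\]

\subsection{Statement of the results}

\subsubsection{Toeplitz determinants}

\begin{theorem}\label{T1}
Let $\mu$ be any finite positive measure on $\T$. Almost every point of $\{w>0\}$ is typical. If $\xi_1,\dots,\xi_J$ are typical, then
\[
\log\mathcal Z_N=(1+o(1))\,|a|^2\log N,\qquad 2\Re M_N(\xi_j)=\log h_N+o(\log N),
\]
uniformly for $a$ in compact subsets of $\{\Re a_j>-\frac12\}$. In particular, for real exponents,
\[
D_N(\omega\mu)/D_N(\mu)=h_N^{\sum\alpha_j}\,N^{\sum\alpha_j^2+o(1)} .
\]
\end{theorem}

\begin{theorem}\label{T2}
Let $\xi_1,\dots,\xi_J$ be square Dini points of $\mu$, and let $\Re a_j>-\frac12$.
\begin{itemize}
\item[i)] We have $\mathcal Z_N\asymp N^{|a|^2}$ and $2\Re M_N(\xi_j)=\log h_N+O(1)$.
\item[ii)] If $\gamma_n\to0$, then $\mathcal Z_N\sim\mathcal C\,N^{|a|^2}$ and $2\Re M_N(\xi_j)=\log(h_N/w(\xi_j))+o(1)$. In particular, for real exponents,
\[
\frac{D_N(\omega\mu)}{D_N(\mu)}\sim\prod_j\frac{G(1+\alpha_j)^2}{G(1+2\alpha_j)}\Big(\frac{h_N}{w(\xi_j)}\Big)^{\alpha_j}N^{\alpha_j^2}\ \prod_{j<l}|\xi_j-\xi_l|^{-2\alpha_j\alpha_l}.
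\]
\end{itemize}
\end{theorem}

By Rakhmanov's theorem, $\gamma_n\to0$ whenever $w>0$ almost everywhere. In the Szeg\H o class one can also identify $\Im M_N$. Put $V_+(z)=\sum_{k\ge1}\widehat{\log w}(k)z^k$.

\begin{theorem}\label{T3}
Let $\Re a_j>-\frac12$.
\begin{itemize}
\item[i)] Suppose that $\log w\in L^1$ and that the $\xi_j$ are Lebesgue points with $\int_0^1\KK(r\xi_j)(1-r)^{-1}dr<\infty$. Then
\[
\frac{D_N(\omega\mu)}{D_N(\mu)}\sim\mathcal C\,N^{|a|^2}\exp\Big(-2\Re\sum_ja_jV_+\big((1-\tfrac1N)\xi_j\big)\Big).
\]
\item[ii)] If $\sum_{n\ge1}|\gamma_n|^2\log n<\infty$, then almost every point of $\T$ satisfies the hypotheses of i).
\end{itemize}
\end{theorem}

\begin{remark}
The function $V_+$ has radial limits almost everywhere, so ii) gives the Fisher--Hartwig formula in its classical form. If $\log w\in L^1$ and $w$ is bounded below near $\xi_j$, the hypothesis of i) follows from \eqref{dini}; see \eqref{Kmin} below. For example, it holds at every point when $\mu_s=0$ and $w$ is positive with modulus of continuity $O(|\log t|^{-1/2-\varepsilon})$.
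\end{remark}

\begin{theorem}\label{T4}
Let $\eta_n>0$ tend to $0$, and let $N_1<N_2<\cdots$ increase fast enough. Let $\mu$ be the probability measure with $\gamma_{N_k-1}=\sqrt{\eta_{N_k}}$ and all other coefficients zero. Then $\mu=w\,m$ with $w$ positive and continuous. For every $\alpha>0$ and $N=N_k$,
\[
\max_{\xi\in\T}\frac{D_N(|\zeta-\xi|^{2\alpha}\mu)}{D_N(\mu)}\le C_\alpha\,N^{\alpha^2-\eta_N\sin^2(\pi\alpha)/(2\pi^2)}.
\]
\end{theorem}

\begin{remark}
Given $0\le\lambda_n=o(\log n)$, take $\eta_n=((1+\lambda_{n-1})\log n)^{-1/2}$. If the $N_k$ are sparse enough, then $\sum\lambda_n|\gamma_n|^2<\infty$. Since $\eta_N\log N\to\infty$, formula \eqref{FH1} fails at every point and for every non-integer $\alpha>0$.
\end{remark}

\subsubsection{Unitary random matrices}

Let $\mathcal N$ be the number of eigenvalues of $U_N$ on the arc going counterclockwise from $\xi_1$ to $\xi_2$.

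\begin{theorem}\label{T5}
Let $\mu$ be any finite positive measure and let $\xi_1,\dots,\xi_J$ be typical points.
\begin{itemize}
\item[i)] The variables $(X(\xi_j)-M_N(\xi_j))/\sqrt{\log N}$ converge jointly in law to independent standard complex Gaussian variables.
\item[ii)] We have $\Var\mathcal N\sim\pi^{-2}\log N$, and $\pi(\mathcal N-\E\mathcal N)/\sqrt{\log N}$ converges in law to a standard real Gaussian variable.
\item[iii)] If $\xi_1,\xi_2$ are square Dini points and $\gamma_n\to0$, then $\Var\mathcal N$ differs by $o(1)$ from its value for $\mu=m$.
\end{itemize}
\end{theorem}

\section{Proofs of the results}

\subsection{Mean and covariance of the resolvent}

In this subsection and the next, all objects refer to an arbitrary finite measure $\nu$ with infinite support and density $w_\nu$. We recall some classical facts \cite{Si}. Let $b_n=\varphi_n/\varphi_n^*$, let $f_n$ be the Schur function with parameters $\gamma_n,\gamma_{n+1},\dots$, and let $F_n=zf_n$. Then
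\begin{equation}\label{rec}
\frac{\varphi_{n+1}^*}{\varphi_n^*}=\frac{1-\gamma_nzb_n}{\sqrt{1-|\gamma_n|^2}},\qquad
b_{n+1}=\frac{zb_n-\bar\gamma_n}{1-\gamma_nzb_n},\qquad
f_n=\frac{\gamma_n+F_{n+1}}{1+\bar\gamma_nF_{n+1}} .
\end{equation}
If $\gamma_n\to0$, then $b_n$ and $F_n$ tend to $0$ locally uniformly in $\D$. The Christoffel--Darboux, Bernstein--Szeg\H o and Khrushchev \cite{Kh} formulas read
\begin{gather}
(1-z\bar z')K_N(z,z')=\varphi_N^*(z)\overline{\varphi_N^*(z')}\,\big(1-b_N(z)\overline{b_N(z')}\big),\label{CD}\\
\int|Q|^2d\nu=\int|Q/\varphi_n|^2dm\qquad(\deg Q\le n),\label{BS}\\
\int\frac{\zeta}{\zeta-z}\,|\varphi_n(\zeta)|^2d\nu(\zeta)=\frac1{1-b_n(z)F_n(z)}\qquad(z\in\D).\label{Kh}
\end{gather}
We take $\Cov$ to be bilinear, and $\Var Z=\Cov(Z,\bar Z)$. The process is determinantal, so the statistics $\Sigma g=\sum_kg(\zeta_k)$ satisfy $\Var\Sigma g\le\int|g|^2d\varrho_N$ and
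\begin{equation}\label{cov}
\begin{split}
\Cov(\Sigma g,\Sigma h)&=\int gh\,d\varrho_N-\iint g(\zeta)h(\eta)|K_N(\zeta,\eta)|^2d\nu\,d\nu\\
&=\frac12\iint(g(\zeta)-g(\eta))(h(\zeta)-h(\eta))|K_N(\zeta,\eta)|^2d\nu\,d\nu .
\end{split}
\end{equation}
We write $\varphi,b,F$ for $\varphi_N,b_N,F_N$. Let $S(z)=X'(z)=\sum_k(z-\zeta_k)^{-1}$ and $A=1/(1-bF)$. The next lemma is a variant of the known formulas for ratios of characteristic polynomials \cite{BDS}.

\begin{lemma}\label{L1}
For $z,z'\in\D$,
\begin{align}
\E S(z)&=\varphi^{*\prime}(z)/\varphi^*(z)-A(z)F(z)b'(z),\label{mean}\\
\Cov(S(z),\overline{S(z')})&=A(z)\overline{A(z')}\,\frac{(1-b(z)\overline{b(z')})(1-F(z)\overline{F(z')})}{(1-z\bar z')^2}\label{C1}\\
&=\frac{1-A(z)\overline{A(z')}\,(b(z)-\overline{F(z')})(\overline{b(z')}-F(z))}{(1-z\bar z')^2},\label{C1b}\\
\Cov(S(z),S(z'))&=A(z)A(z')\,\frac{(b(z)-b(z'))(F(z)-F(z'))}{(z-z')^2}.\label{C2}
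\end{align}
\end{lemma}

\begin{proof}
Let $c_z(\zeta)=\zeta/(\zeta-z)$ and $\deg p\le N$. The function $c_z\,(p-p(z))$ is orthogonal to $\varphi^*$, and $(c_z-1)(p-p(z))$ is orthogonal to $\varphi$. Hence
\begin{equation}\label{cauchy}
\int c_z\,p\,\overline{\varphi^*}\,d\nu=\frac{pA}{\varphi^*}(z),\qquad
\int(c_z-1)\,p\,\bar\varphi\,d\nu=\frac{pFA}{\varphi^*}(z).
\end{equation}
Indeed both integrals are proportional to $p(z)$, and \eqref{Kh} gives their values for $p=\varphi^*$ and $p=\varphi$ respectively. On $\T$, \eqref{CD} gives $K_N(\zeta,\zeta)=\zeta(\varphi'\bar\varphi-\varphi^{*\prime}\overline{\varphi^*})$. Since $\varphi'\perp\varphi$, we get $\E S=A(\varphi^{*\prime}-F\varphi')/\varphi^*$, which is \eqref{mean}.

Let $\lambda=|\varphi|^2\nu$. By \eqref{CD},
\[
|\zeta-\eta|^2|K_N(\zeta,\eta)|^2d\nu\,d\nu=|b(\zeta)-b(\eta)|^2d\lambda\,d\lambda .
\]
Put $\mathcal Q(q)=(\int q\,d\lambda)^2-\int qb\,d\lambda\int q\bar b\,d\lambda$. Then \eqref{cov} gives
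\[
\Cov(S(z),\overline{S(z')})=\mathcal Q\Big(\frac{c_z+\overline{c_{z'}}-1}{1-z\bar z'}\Big),\qquad
\Cov(S(z),S(z'))=-\mathcal Q\Big(\frac{c_z-c_{z'}}{z-z'}\Big).
\]
By \eqref{cauchy}, the integrals of $c_z$, $c_zb$ and $(c_z-1)\bar b$ against $\lambda$ are $A$, $bA$ and $FA$, evaluated at $z$. Substituting, and using $bFA=A-1$, gives \eqref{C1}--\eqref{C2}.
\end{proof}

Define
\[
R=\Big|\frac{b-\bar F}{1-bF}\Big|,\qquad T=\sqrt{1-R^2}=|A|\sqrt{(1-|b|^2)(1-|F|^2)},\qquad b^\#=\frac{(1-|z|^2)|b'|}{1-|b|^2},
\]
and define $F^\#$ in the same way as $b^\#$. These four quantities lie in $[0,1]$. From \eqref{CD} and \eqref{mean},
\begin{equation}\label{M}
(1-|z|^2)\,\Big|\E S(z)-\partial_z\log\big[(1-|z|^2)K_N(z,z)\big]\Big|=R\,b^\# .
\end{equation}
Let $\widetilde\Delta=(1-|z|^2)^2\partial_z\partial_{\bar z}$. From \eqref{CD} and \eqref{C1},
\begin{equation}\label{inv}
\begin{gathered}
T^2=(1-|z|^2)^2\Var S(z),\\
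1-(b^\#)^2=\widetilde\Delta\log K_N(z,z),\qquad 1-(F^\#)^2=\widetilde\Delta\log\frac{\Var S(z)}{K_N(z,z)} .
\end{gathered}
\end{equation}

\subsection{Three local Verblunsky coefficients}

For a polynomial $Q\ne0$, put $\mathcal A_z(Q)=P[\,|Q|\sqrt{w_\nu}\,](z)\big/P[\,|Q|^2\nu](z)^{1/2}\in[0,1]$.

\begin{lemma}\label{L2}
If $\deg Q\le n$, then $1-|\gamma_n|^2\ge\mathcal A_0(Q)^{12}$.
\end{lemma}

\begin{proof}
Assume $\int|Q|^2d\nu=1$. Put $u=|Q|\sqrt{w_\nu}$ and $v=|\varphi_n/\varphi_{n+1}|$. Then
\[
u=|Q/\varphi_n|\cdot|\varphi_{n+1}|\sqrt{w_\nu}\cdot v .
\]
The first two factors have norm at most $1$ in $L^2(m)$, the first by \eqref{BS}. So does $u$. Two applications of H\"older's inequality give
\[
\mathcal A_0(Q)^3=\Big(\int u\,dm\Big)^3\le\Big(\int u^{1/2}dm\Big)^2\le\int v\,dm .
\]
The inner function $\zeta b_n$ vanishes at $0$, so it preserves $m$. By \eqref{rec}, with $x=|\gamma_n|^2$,
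\[
\int v\,dm=\int\frac{\sqrt{1-x}}{|1-\gamma_n\zeta|}\,dm=\sqrt{1-x}\,\sum_{k\ge0}\Big(\frac{(1/2)_k}{k!}\Big)^2x^k\le(1-x)^{1/4}.
\]
The last step uses $((1/2)_k/k!)^2\le(1/4)_k/k!$, which follows from $(k+\frac12)^2\le(k+1)(k+\frac14)$.
\end{proof}

Taking $Q=1$ shows that $\sup_n|\gamma_n|<1$ whenever $w_\nu\not\equiv0$.

\begin{lemma}\label{L3}
Let $N\ge1$, $z\in\D$ and $\deg Q\le N$. Then $F^\#(z)^2\le6(1-\mathcal A_z(Q)^2)$. If $Q=(1-\bar z\zeta)^2Q_1$ with $\deg Q_1\le N-2$, the same bound holds for $R(z)^2$ and $b^\#(z)^2$.
\end{lemma}

\begin{proof}
Let $\tau(\zeta)=(\zeta-z)/(1-\bar z\zeta)$, and let $\tilde\nu$ be the image of $|1-\bar z\zeta|^{2(N-1)}\nu$ under $\tau$. The map $\tau$ sends the $N$-point ensemble of $\nu$ to that of $\tilde\nu$. For $x\in\D$,
\[
K_N(x,x)=|1-\bar zx|^{2(N-1)}K_N^{\tilde\nu}(\tau x,\tau x),\qquad \Var_\nu S(x)=|\tau'(x)|^2\Var_{\tilde\nu}S(\tau x).
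\]
The second identity holds because $\tau'(x)/(\tau x-\tau\zeta)-1/(x-\zeta)$ does not depend on $\zeta$. By \eqref{inv} and the M\"obius invariance of $\widetilde\Delta$, the values of $b^\#,R,F^\#$ at $z$ for $\nu$ are their values at $0$ for $\tilde\nu$. By \eqref{rec}, these are the moduli of the Verblunsky coefficients of $\tilde\nu$ with indices $N-2$, $N-1$, $N$.

Write $Q=(1-\bar z\zeta)^N\tilde Q\circ\tau$. Then $\deg\tilde Q\le N$, and $\deg\tilde Q\le N-2$ in the second case. Since $\tau$ sends $P_z\,m$ to $m$, the number $\mathcal A_z(Q)$ equals $\mathcal A_0(\tilde Q)$ computed for $\tilde\nu$. Apply Lemma \ref{L2} and $1-x^{12}\le6(1-x^2)$.
\end{proof}

\subsection{Estimates for the measure $\omega\mu$}

From now on the $\xi_j$ are Lebesgue points of $\mu$, and $\nu=\omega\mu$. The functions $b,F,R,T$ refer to $\nu$; the choice $a=0$ gives $\mu$ itself. Without a superscript, $K_N,\varrho_N,h_n,\gamma_n,M_N$ refer to $\mu$. We put $\Lambda=\max_j\Lambda_N(\xi_j)$ and take $N$ large. Constants may depend on $\mu$ and on the $\xi_j$. They are uniform for $a$ in a fixed compact convex subset of $\{\Re a_j>-\frac12\}$ containing $0$. Fix $0<\kappa\le\frac12$ with $2\kappa\le1+2\alpha_j$ on this set.

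Let
\[
O_N(z)=\prod_j\big(1-(1-\tfrac1N)\bar\xi_jz\big)^{\bar a_j},\qquad \omega_N=|O_N|^2\ \text{on }\T,\qquad d(\zeta)=N\min_j|\zeta-\xi_j| .
\]
Then
\begin{equation}\label{omega}
\frac{\omega}{\omega_N}\asymp\prod_j\min(1,N|\zeta-\xi_j|)^{2\alpha_j},\qquad \frac{\omega}{\omega_N}=1+O(1/d)\quad\text{where }d\ge1 .
\end{equation}
We have $\omega_N(\eta)\le C(1+N|\zeta-\eta|)^C\omega_N(\zeta)$, and the derivative of $\log\omega_N$ is $O(N/(1+d))$. Distinguishing whether or not $N|\zeta-\eta|\le(1+d(\zeta))/4$, we get
\[
\big|(\omega_N(\eta)/\omega_N(\zeta))^{\pm1}-1\big|\le C(1+N|\zeta-\eta|)^C/(1+d(\zeta)).
\]
As in \cite{MT}, convolve $\omega_N^{\pm1}$ with a normalized power of a Fej\'er kernel. We take the power large but fixed, and the total degree comparable to $N$ and at most $N/4$. The Fej\'er--Riesz theorem then gives polynomials $q_\pm$ of degree at most $N/4$ with
\begin{equation}\label{q}
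|q_\pm|^2\asymp\omega_N^{\pm1},\qquad |q_\pm|^2=\omega_N^{\pm1}\big(1+O(1/(1+d))\big)\quad\text{on }\T .
\end{equation}

\begin{lemma}\label{L4}
For all $z\in\D$,
\[
R(z)^2+b^\#(z)^2+F^\#(z)^2\le C\Big(\HH(z)+\frac1{N(1-|z|)}\Big).
\]
\end{lemma}

\begin{proof}
Let $n=\lfloor N/(4J)\rfloor$ and $\vartheta(\zeta)=1-\frac1n\sum_{k<n}\zeta^k$. On $\T$ we have $|\vartheta|\le n|\zeta-1|$ and $|\vartheta-1|\le\min(1,2/(n|\zeta-1|))$. The polynomial
\[
Q(\zeta)=(1-(\bar z\zeta)^n)^2\,q_-(\zeta)\prod_j\vartheta(\bar\xi_j\zeta)
\]
is admissible in both parts of Lemma \ref{L3}. By \eqref{omega} and \eqref{q}, the function $g=|Q|\sqrt\omega$ satisfies $|g-1|\le C/(1+d)+C|z|^n$. So $g$ is bounded, and $P[(g-1)^2](z)\le C/(N(1-|z|))$.

Multiply $\mu$ by a constant so that $P[\mu](z)=1$. Then $P[(\sqrt w-1)^2]+P[\mu_s]\le2\HH$ at $z$. With $x=P[g^2\mu](z)^{1/2}$ and $\mathcal A=\mathcal A_z(Q)$, we have at $z$
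\[
1-\mathcal A^2\le x^2-2\mathcal Ax+1=P[(g\sqrt w-1)^2]+P[g^2\mu_s]\le C\HH+2P[(g-1)^2].\qedhere
\]
\end{proof}

The next lemma handles the scales below $1/N$.

\begin{lemma}\label{L5}
For $\deg p\le N$, $0<t\le2$ and $0<y\le2/N$,
\begin{gather}
\int|p|^2\omega_N\,d\mu\le C\Lambda^C\int|p|^2d\nu,\label{nik}\\
\varrho_N^\nu(I(\xi_j,t))\le C\Lambda^C\max\big(Nt,(Nt)^{2\kappa}\big),\label{count}\\
T((1-y)\xi_j)\le C\Lambda^C(Ny)^\kappa .\label{Tsmall}
\end{gather}
\end{lemma}

\begin{proof}
The polynomial $pq_+$ has degree less than $2N$, so $|pq_+|^2\le K_{2N}(\zeta,\zeta)\int|pq_+|^2d\mu$ on $\T$. Hence the arcs $I(\xi_j,1/(2J\Lambda N))$ together carry at most half of the measure $|pq_+|^2\mu$. Outside these arcs, $\omega_N\le C\Lambda^C\omega$ by \eqref{omega}. With \eqref{q}, this proves \eqref{nik}.

The same pointwise bound and the extremal characterization of $K_N^\nu(\zeta,\zeta)$ now give $\varrho^\nu_N\le C\Lambda^C(\omega/\omega_N)\varrho_{2N}$. A dyadic summation yields \eqref{count}. Finally, by \eqref{inv},
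\[
T((1-y)\xi_j)^2\le C\int\frac{y^2}{y^2+|\zeta-\xi_j|^2}\,d\varrho_N^\nu(\zeta),
\]
and a second dyadic summation gives \eqref{Tsmall}.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}

The measure $\varrho_{2^k}$ has mass $2^k$. By the weak type maximal inequality, the set where $\sup_t\varrho_{2^k}(I(\xi,t))/t>k^22^k$ has measure $O(k^{-2})$. Since $\varrho_N$ increases with $N$, the Borel--Cantelli lemma and Lebesgue's differentiation theorem show that almost every point of $\{w>0\}$ is typical.

Let $z_j(s)=\xi_j\tanh(s/2)$ and $\sigma=\log N$, and put
\[
\mathcal E_N=(1+\log\Lambda)^2+\sum_j\int_0^\sigma\HH(z_j(s))\,ds .
\]
At typical points $\mathcal E_N=o(\log N)$. So Theorem \ref{T1} follows from the next two propositions, which hold at all Lebesgue points.

\subsubsection{The covariances}

\begin{proposition}\label{P1}
For all $j,l$,
\[
\big|\Cov_\nu(X(\xi_j),\overline{X(\xi_l)})-\delta_{jl}\log N\big|+\big|\Cov_\nu(X(\xi_j),X(\xi_l))\big|\le C\mathcal E_N .
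\]
Consequently $\big|\log\mathcal Z_N-|a|^2\log N\big|\le C|a|^2\mathcal E_N$.
\end{proposition}

\begin{proof}
Write $z=z_j(s)$ and $z'=z_l(t)$, with derivatives $\dot z$ and $\dot z'$. Set
\[
\Gamma=\dot z\,\overline{\dot z'}\,\Cov_\nu(S(z),\overline{S(z')}),\qquad
\Gamma'=\dot z\dot z'\Cov_\nu(S(z),S(z')),\qquad
\Gamma^0=\frac{\dot z\,\overline{\dot z'}}{(1-z\bar z')^2}.
\]
We have $X(0)=0$, and $X(r\xi_j)\to X(\xi_j)$ in $L^2$ as $r\to1$. So the two covariances are the integrals of $\Gamma$ and $\Gamma'$ over $s,t>0$; the bounds below show that these converge absolutely.

Let $\dd$ be the hyperbolic distance with $\dd(0,z_j(s))=s$. For $u,v\in\D$,
\[
\frac{|u-v|}{\sqrt{(1-|u|^2)(1-|v|^2)}}=\sinh\frac{\dd(u,v)}2,\qquad
\frac{|1-u\bar v|}{\sqrt{(1-|u|^2)(1-|v|^2)}}=\cosh\frac{\dd(u,v)}2 .
\]
In particular $R=\tanh(\dd(b,\bar F)/2)$ and $T=1/\cosh(\dd(b,\bar F)/2)$. By Lemma \ref{L4}, the values of $R,b^\#,F^\#$ at $z_j(s)$ are at most
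\[
\epsilon(s)=\min\Big\{1,\ C\Big(e^{s-\sigma}+\sum_i\HH(z_i(s))\Big)^{1/2}\Big\}.
\]
There is a constant $s_0$ such that $\epsilon\le\frac14$ on $[s_0,\sigma-s_0]$.

Put $W=|\int_s^t\epsilon|$ if $j=l$, and $W=\int_0^s\epsilon+\int_0^t\epsilon$ if $j\ne l$. Then $\dd(b(z),b(z'))\le W$ and $\dd(F(z),F(z'))\le W$. By the triangle inequality,
\[
T(z)\sinh\tfrac12\dd\big(b(z),\overline{F(z')}\big)\le R(z)\cosh\tfrac W2+\sinh\tfrac W2\le(\epsilon(s)+W)e^{W/2},
\]
and likewise with $z$ and $z'$ exchanged. Lemma \ref{L1} therefore gives
\begin{equation}\label{three}
\begin{gathered}
|\Gamma|\le|\Gamma^0|\,T(z)T(z')\,e^W,\qquad
|\Gamma'|\le\frac{|\dot z\dot z'|}{|z-z'|^2}\,T(z)T(z')\sinh^2\frac W2,\\
|\Gamma-\Gamma^0|\le|\Gamma^0|\,(\epsilon(s)+W)(\epsilon(t)+W)\,e^W .
\end{gathered}
\end{equation}
By \eqref{inv} and the Cauchy--Schwarz inequality we also have
\begin{equation}\label{CS}
|\Gamma|,\ |\Gamma'|\le T(z)T(z')/4 .
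\end{equation}
For $j=l$, the two geometric factors are
\[
\Gamma^0=\frac1{4\cosh^2((s-t)/2)},\qquad \frac{|\dot z\dot z'|}{|z-z'|^2}=\frac1{4\sinh^2((s-t)/2)} .
\]

\emph{The case $j=l$ and $s<t\le\sigma$.} Here $W\le(t-s)/4+C$ and $W^2\le(t-s)\int_s^t\epsilon^2$. So \eqref{three} gives
\begin{equation}\label{bulk}
|\Gamma-\Gamma^0|+|\Gamma'|\le Ce^{-(t-s)/2}\Big(\epsilon(s)^2+\epsilon(t)^2+\frac1{t-s}\int_s^t\epsilon^2\Big).
\end{equation}
The same bound holds with $s$ and $t$ exchanged. Integrate first with $t-s$ fixed. For an interval $\mathcal I\subset[0,\sigma]$ and $L\ge0$, we obtain
\begin{equation}\label{bulkint}
\iint_{s,t\in\mathcal I,\ |s-t|\ge L}\big(|\Gamma-\Gamma^0|+|\Gamma'|\big)\le Ce^{-L/2}\int_{\mathcal I}\epsilon^2 .
\end{equation}
Moreover $\int_0^\sigma\epsilon^2\le C\mathcal E_N$, and $\iint_{[0,\sigma]^2}\Gamma^0=2\log\cosh(\sigma/2)=\log N+O(1)$.

\emph{The case $j=l$ and $\max(s,t)>\sigma$.} Define
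\[
\chi(s)=e^{-3(\sigma-s)/4}\quad(s\le\sigma),\qquad \chi(s)=\min\big(1,C\Lambda^Ce^{-\kappa(s-\sigma)}\big)\quad(s>\sigma).
\]
By \eqref{Tsmall}, $T(z_j(s))\le\chi(s)$ for $s>\sigma$. We claim that
\begin{equation}\label{edge}
|\Gamma|+|\Gamma'|\le C\chi(s)\chi(t).
\end{equation}
Suppose $s\le t$. If $s>\sigma$ or $t-s\le1$, use \eqref{CS}. Otherwise use \eqref{three}, together with $W-(t-s)\le C-\frac34(\sigma-s)$. Since $\int\chi\le C(1+\log\Lambda)$, this region contributes at most $C\mathcal E_N$.

\emph{The case $j\ne l$.} Here $|\dot z|\le2e^{-s}$ and $|1-z\bar z'|\ge c$. Also $|z-z'|\ge c$ unless $s,t\le1$, where we use \eqref{CS}. So \eqref{three} gives
\begin{equation}\label{off}
|\Gamma|+|\Gamma'|\le C\chi_0(s)\chi_0(t),
\end{equation}
with $\chi_0(s)=e^{-3s/4}$ for $s\le\sigma$ and $\chi_0(s)=N^{-3/4}\chi(s)$ for $s>\sigma$. The integral is again at most $C\mathcal E_N$. This proves the first assertion.

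Let $Y=\sum_k\log\omega(\zeta_k)=2\Re\sum_ja_jX(\xi_j)$. Then $\mathcal Z_N=\E_\mu e^{Y-\E_\mu Y}$, and Taylor's formula gives
\begin{equation}\label{taylor}
\log\mathcal Z_N=\int_0^1(1-u)\Var_{\omega^u\mu}(Y)\,du .
\end{equation}
The weight $\omega^u$ has exponents $ua$. So the variance is $2|a|^2\log N+O(|a|^2\mathcal E_N)$, uniformly in $u$.
\end{proof}

\subsubsection{The mean}

Here $a=0$. Let $\xi=\xi_j$, $z=z_j(s)=r\xi$ and $y=1-r$. Since $K_N(0,0)=1/h_{N-1}$, integrating \eqref{M} along the radius gives
\begin{equation}\label{M1}
\Big|2\Re M_N(z)-\log\big[h_{N-1}(1-r^2)K_N(z,z)\big]\Big|\le\int_0^s(Rb^\#)(z_j(t))\,dt .
\end{equation}
Since $|\zeta-z|^2=y^2+r|\zeta-\xi|^2$,
\begin{equation}\label{M2}
2\Re\big(M_N(z)-M_N(\xi)\big)=N\log r+\mathcal L,\qquad \mathcal L=\int\log\Big(1+\frac{y^2}{r|\zeta-\xi|^2}\Big)d\varrho_N .
\end{equation}
For $y\le\frac12$ we have $0\le\mathcal L\le C\Lambda Ny$. The test polynomial $\sum_{k<N}(\bar z\zeta)^k$ shows that, for every $z\in\D$,
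\begin{equation}\label{low}
(1-|z|^2)K_N(z,z)\,P[\mu](z)\ge(1-|z|^N)^2 .
\end{equation}

\begin{proposition}\label{P2}
We have $|2\Re M_N(\xi_j)-\log h_N|\le C\mathcal E_N$.
\end{proposition}

\begin{proof}
By Heine's formula, $h_{N-1}K_N(z,z)$ is the mean of $\prod_k|z-\zeta_k|^2$ in the ensemble of $N-1$ points. Hence $K_N(\xi,\xi)/K_N(z,z)$ is the mean of $\prod_k|\xi-\zeta_k|^2/|z-\zeta_k|^2$ in the ensemble of $N-1$ points for $|\zeta-z|^2\mu$. By the extremal characterization of the kernel, the mean counting measure of this ensemble is at most $\varrho_N$. Jensen's inequality gives $K_N(z,z)\le e^{\mathcal L}K_N(\xi,\xi)$. Letting $t\to0$ in the definition of $\Lambda$ gives $K_N(\xi,\xi)\le C\Lambda N$.

Take $y=1/(\Lambda N)$. Then $\mathcal L\le C$, and with \eqref{low} we get $c\Lambda^{-2}\le(1-r^2)K_N(z,z)\le C$. The right side of \eqref{M1} is at most $\int_0^\sigma\epsilon^2+\log\Lambda+C$. Finally $h_{N-1}\asymp h_N$, since $\sup|\gamma_n|<1$. Combine \eqref{M1} and \eqref{M2}.
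\end{proof}

\subsection{Proof of Theorem \ref{T2}}

All the $\xi_j$ are now square Dini points. When working at one of them we rotate and rescale $\mu$, so that $\xi_j=1$ and $w(1)=1$. We write $\alpha=\alpha_j$.

\subsubsection{Growth of polynomials near a square Dini point}

The proof of the next lemma uses the reflection of zeros, as in \cite{MNT2}. Put $\ell(z)=1+N|z-1|$.

\begin{lemma}\label{L6}
Let $\deg p\le N$ and $f=pO_N$, with $N\int|f|^2d\mu\le1$. Then $\log|f|\le C\ell$ on $\overline\D$. If $\gamma_n\to0$, every sequence of such functions satisfies $\limsup_N|f(e^{iZ/N})|\le C$ for $\Im Z\ge2$, with $C$ independent of $Z$.
\end{lemma}

\begin{proof}
Let $B=\{w<\frac14\}$. For $r$ near $1$ we have $P[1_B](r)\le C\HH(r)$. Therefore
\[
\iota(t):=\int_{B\cap I(1,t)}\frac{dm(\eta)}{|\eta-1|}\longrightarrow0\qquad(t\to0).
\]
By \eqref{rec}, $\max_\T|\varphi_n|^2\le C\prod_{k<n}\frac{1+|\gamma_k|}{1-|\gamma_k|}$ for the orthonormal polynomials of $\mu$. Also $N^{-C}\le\omega_N\le N^C$. Hence $\log^+|f|\le\beta_NN$ on $\T$, where $\beta_N$ is bounded, and $\beta_N\to0$ if $\gamma_n\to0$.

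Reflecting the zeros of $p$ out of $\D$ preserves $|p|$ on $\T$ and increases it in $\D$. So we may assume that $p$ has no zero in $\D$. Let $\mathsf M=\sup_{\overline\D}\log^+|f|/\ell$, which is finite.

Suppose that $y=1-|z|\ge1/N$ and $|z-1|\le\theta y$. Then $P_z(\eta)\le C_\theta\,y/(y+|\eta-1|)^2$ and $\ell(\eta)\le N(y+|\eta-1|)$. In the inequality $\log|f(z)|\le P[\log^+|f|](z)$, split $\T$ into $\T\setminus B$, $B\cap I(1,t)$ and $B\setminus I(1,t)$. On the first set use $\log^+|f|\le4w|f|^2$. This gives
\begin{equation}\label{gron}
\log|f(z)|\le\frac{8}{Ny}+C_\theta Ny\big(\mathsf M\,\iota(t)+\beta_Nt^{-2}\big).
\end{equation}

Now let $z=\rho\zeta\in\overline\D$ be arbitrary, with $|\zeta|=1$. Put $y=\min(1,\ell(z)/N)\ge1-\rho$ and $z'=(1-y)\zeta$, so that $|z'-1|\le3y$. The radial derivative of $\log|p|$ is at most $N$, and $|O_N'/O_N|\le CN$. So $\log|f(z)|\le\log|f(z')|+CNy$. By \eqref{gron} at $z'$,
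\[
\mathsf M\le C+C\big(\mathsf M\,\iota(t)+\beta_Nt^{-2}\big).
\]
Choosing $t$ small and fixed gives $\mathsf M\le C$. For the last assertion, apply \eqref{gron} at $e^{iZ/N}$, let $N\to\infty$, and then let $t\to0$.
\end{proof}

\begin{lemma}\label{L7}
At a square Dini point, $\Lambda_N(\xi)=O(1)$.
\end{lemma}

\begin{proof}
Take $a=0$. It suffices to show that $\varrho_N(I(1,y))\le CNy$ for $y\le\frac12$. For $y\le1/N$, Lemma \ref{L6} gives $K_N(\zeta,\zeta)\le CN$ on $I(1,y)$, and this is enough.

For $y\ge1/N$, let $z=1-y$ and $p=K_N(\cdot,z)/\sqrt{NK_N(z,z)}$. By \eqref{CD}, $p$ has no zero in $\D$. On the disc of centre $z$ and radius $y/2$, Lemma \ref{L6} bounds the harmonic function $\log|p|$ above by $CNy$. By \eqref{low}, $\log|p(z)|\ge-CNy$. Harnack's gradient estimate gives
\[
|\partial_z\log K_N(z,z)|=|p'(z)/p(z)|\le CN .
\]
By \eqref{M}, $|M_N'(z)|\le CN$. Hence
\[
\varrho_N(I(1,y))\le Cy\,P[\varrho_N](z)=Cy\big(N-2\Re zM_N'(z)\big)\le CNy.\qedhere
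\]
\end{proof}

Thus $\mathcal E_N=O(1)$, and Propositions \ref{P1} and \ref{P2} prove part i). For the rest of this subsection we assume $\gamma_n\to0$.

\subsubsection{The macroscopic and microscopic scales}

\begin{lemma}\label{L8}
The Verblunsky coefficients of $\nu$ tend to $0$.
\end{lemma}

\begin{proof}
It suffices to show that $h_n^\nu/h_n\to1$. Recall that $h_n$ is the minimum of $\int|p|^2d\mu$ over $\deg p\le n$ with $p(0)=1$. Let $\Pi=\prod_j(1-\bar\xi_j\zeta)$. Both $|\Pi|$ and $\omega$ have geometric mean $1$.

Let $q$ be a multiple of $\Pi$, of degree $k$, with $q(0)=1$. Then $|q|^2\omega$ is continuous, and $|\varphi_n|^2\mu\to m$ weakly by \eqref{Kh}. The test polynomial $q\Phi_{n-k}^*$ gives $\limsup h_n^\nu/h_n\le\int|q|^2\omega\,dm$. By Szeg\H o's theorem, the infimum over $q$ is $1$.

If instead $|q|^2\le\omega$ and $\deg q=k$, then $h_n^\nu\ge|q(0)|^2h_{n+k}$. Fix an integer $M>\max\alpha_j$ with $M\ge1$. The function $\omega/|\Pi|^{2M}$ is continuous with values in $(0,\infty]$. Approximate it from below by positive trigonometric polynomials $|q_1|^2$, with $q_1$ zero-free in $\overline\D$. For $q=\Pi^Mq_1$, the number $|q(0)|$ is then as close to $1$ as we wish.
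\end{proof}

Let $\nu_N$ be the image of $N^{1+2\alpha}\nu$ in the variable $x\in(-\pi N,\pi N]$, where $\zeta=e^{ix/N}$. Since $1$ is a Lebesgue point, $\nu_N([-t,t])\le Ct^{1+2\alpha}$. Moreover $\nu_N$ converges vaguely to $\nu_\infty=c_\pm|x|^{2\alpha}dx$ on $\pm x>0$, where $c_\pm>0$ depend only on $\omega$. Put
\[
k_N(Z,Z')=N^{-1-2\alpha}K_N^\nu(e^{iZ/N},e^{iZ'/N}).
\]
The limit of this kernel is studied in \cite{RS} for regular weights, and in \cite{ELW} on a scale that depends on the measure. We need it on the scale $1/N$, and use Lubinsky's method of normal families \cite{Lu}.

\begin{lemma}\label{L9}
The kernels $k_N$ converge locally uniformly on $\mathbb C^2$, to the same limit as for $\mu=m$.
\end{lemma}

\begin{proof}
Let $\Psi_N(Z)=p_N(e^{iZ/N})$, with $\deg p_N<N$ and $\int|\Psi_N|^2d\nu_N\le1$. By \eqref{nik}, Lemma \ref{L6} applies to $cN^\alpha p_N$ and to $cN^\alpha z^N\overline{p_N(1/\bar z)}$. Also $\lim N^\alpha|O_N(e^{iZ/N})|\asymp(1+|Z|)^\alpha$ for $\Im Z\ge0$. So $(\Psi_N)$ is locally bounded in $\mathbb C$, and so is $(k_N)$ in $\mathbb C^2$.

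Every subsequential limit $\Psi$ has exponential type and belongs to $L^2(\nu_\infty)$. Both $\Psi(Z)$ and $e^{iZ}\overline{\Psi(\bar Z)}$ are $O(|Z|)$ for $\Im Z\ge2$. By the Phragm\'en--Lindel\"of and Paley--Wiener--Schwartz theorems, $\Psi$ has its spectrum in $[0,1]$.

Let $\mathcal B$ be the set of functions $\Theta(Z)=\int\phi(t)e^{itZ}dt$ with $\phi\in C_c^\infty(0,1)$. If $\Theta\in\mathcal B$ and $\Theta(0)=1$, then $\Psi((1-\delta)Z)\Theta(\delta Z)$ belongs to $\mathcal B$. It tends to $\Psi$ in $L^2(\nu_\infty)$ as $\delta\to0$. So $\Psi$ lies in the closure of $\mathcal B$.

For $\Theta\in\mathcal B$, the sums $\Theta_N(Z)=\frac1N\sum_k\phi(k/N)e^{ikZ/N}$ converge locally uniformly to $\Theta$. On $[-\pi N,\pi N]$ they are $O((1+|x|)^{-M})$ for every $M$. Let $\Psi$ be a subsequential limit of $k_N(\cdot,Z')$, whose squared norms $k_N(Z',Z')$ are bounded. We can pass to the limit in the reproducing identity for $\Theta_N$, and get $\int\Theta\bar\Psi\,d\nu_\infty=\Theta(Z')$ for all $\Theta\in\mathcal B$. This determines $\Psi$ in terms of $\nu_\infty$ alone.
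\end{proof}

\subsubsection{End of the proof}

We show that, for fixed $a$, each covariance in Proposition \ref{P1} differs by $o(1)$ from its value for $\omega m$. Let $\delta\Gamma$ be the difference between the values of $\Gamma$, or of $\Gamma'$, for $\omega\mu$ and for $\omega m$. It is bounded, by \eqref{CS}.

For fixed $s,t$ with $z\ne z'$, Lemmas \ref{L1} and \ref{L8} give $\delta\Gamma(s,t)\to0$. If $j\ne l$, dominated convergence finishes the argument, since $\chi_0(s)\le Ce^{-\kappa s}$ in \eqref{off}.

Let $j=l$. We claim that $\delta\Gamma(\sigma+s,\sigma+t)\to0$ for fixed real $s,t$. At $z=z_j(\sigma+s)$, the variable $\dot zS(z)$ is a linear statistic. In the variable $x$, its test function converges locally uniformly and is $O(1/(1+|x|))$. By \eqref{count}, the part removed by a continuous cutoff at $|x|\approx L$ has variance $O(1/L)$. For compactly supported test functions, the first formula in \eqref{cov} and Lemma \ref{L9} show that the covariances have the same limit for $\mu$ and for $m$. This proves the claim.

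Hence the integrals of $\delta\Gamma$ over $[0,2L]^2$ and $[\sigma-2L,\sigma+2L]^2$ tend to $0$ for each $L$. At any other point of $[0,\sigma]^2$, either $|s-t|\ge L$ or $s,t\in[L,\sigma-L]$. By \eqref{bulkint} and \eqref{edge}, the integral of $|\delta\Gamma|$ outside the two squares is at most
\[
Ce^{-\kappa L}+C\sum_i\int_L^\infty\HH(z_i(s))\,ds ,
\]
which tends to $0$ as $L\to\infty$. This proves the comparison of covariances.

By Proposition \ref{P1}, the differences are bounded uniformly over the exponents $ua$, $0\le u\le1$. Apply dominated convergence in \eqref{taylor}. Since $M_N=0$ for $\mu=m$, we obtain $\mathcal Z_N\sim D_N(\omega m)\sim\mathcal CN^{|a|^2}$.

It remains to treat the mean. Take $a=0$ and $z=(1-L/N)\xi_j$. By Lemma \ref{L9}, in the variable $x$ the measure $\varrho_N$ tends vaguely to $dx/2\pi$, and
\[
(1-|z|^2)K_N(z,z)\,w(\xi_j)\to1-e^{-2L}.
\]
Since $\Lambda=O(1)$, the right side of \eqref{M2} tends to $-L+\int\log(1+L^2/x^2)\,dx/2\pi=0$. The function $Rb^\#$ tends to $0$ locally uniformly in $\D$. With Lemma \ref{L4}, this shows that the right side of \eqref{M1} has upper limit at most $C/L$. Letting $L\to\infty$ gives $2\Re M_N(\xi_j)=\log(h_N/w(\xi_j))+o(1)$. \qed

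\subsection{Proof of Theorem \ref{T3}}

\emph{Part i).} Szeg\H o's condition implies $\gamma_n\to0$, and $\HH\le\KK$. So Theorem \ref{T2} ii) applies. We must show that $M_N(\xi)+V_+((1-\frac1N)\xi)\to0$ for $\xi=\xi_j$. Take $a=0$.

We have
\begin{equation}\label{Kmin}
\KK(z)=\min_{c>0}\Big\{P\Big[\frac wc-1-\log\frac wc\Big](z)+\frac1cP[\mu_s](z)\Big\},
\end{equation}
and the integrand is nonnegative. Harnack's inequality gives $\KK(z')\le e^{\dd(z,z')}\KK(z)$. So $\KK\to0$ nontangentially at $\xi$, and $P[\log w]\to\log w(\xi)$ nontangentially. Since $\partial_zP[\log w]=V_+'$, it follows that
\begin{equation}\label{bloch}
(1-r)V_+'(r\xi)\to0\qquad(r\to1).
\end{equation}

Let $\delta(z)=-\log[(1-|z|^2)K_N(z,z)]-P[\log w](z)$. Applying the point evaluation bound in $H^2$ to a polynomial times the Szeg\H o function gives $\delta\ge0$. By \eqref{low}, $\delta\le\KK-2\log(1-|z|^N)$. By \eqref{inv}, $\widetilde\Delta\delta=(b^\#)^2$.

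Let $y=1-|z|\ge2/N$. Apply the interior gradient estimate for Poisson's equation to $\delta$ on the disc of centre $z$ and radius $y/2$. With Lemma \ref{L4} and \eqref{M}, it gives
\begin{equation}\label{grad}
y\,|M_N'(z)+V_+'(z)|\le C\Big(\KK(z)+\frac1{Ny}\Big).
\end{equation}
By \eqref{mean} and Szeg\H o's asymptotics $\Phi_N^*\to e^{-V_+}$, the left side tends to $0$ loc uniformly in $\D$. Fix $L\ge2$ and let $z=(1-L/N)\xi$. Integrating along the radius, we get
\[
\limsup_N|M_N(z)+V_+(z)|\le C/L .
\]
By \eqref{bloch} and \eqref{grad}, we also have $V_+(z)-V_+((1-\frac1N)\xi)\to0$ and $\limsup_N|(\xi-z)M_N'(z)|\le C/L$.

Finally,
\[
M_N(\xi)-M_N(z)-(\xi-z)M_N'(z)=\int g\,d(\varrho_N-Nm),\qquad
g(\zeta)=\log\frac{1-\xi\bar\zeta}{1-z\bar\zeta}-\frac{\xi-z}{z-\zeta},
\]
because $\int g\,dm=0$. In the variable $x$, the function $g$ converges locally uniformly off $0$. Uniformly in $N$, it is $O(x^{-2})$ for large $|x|$ and $O(1+|\log|x||)$ near $0$. Both $\varrho_N$ and $Nm$ tend vaguely to $dx/2\pi$ and give mass $O(t)$ to $[-t,t]$. So the integral tends to $0$. Now let $L\to\infty$.

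\medskip
\emph{Part ii).} We may assume $\mu(\T)=1$. Since $(\gamma_n)\in\ell^2$, we have $\log w\in L^1$. Following \cite{BeD}, let
\[
\KK_n(z)=\log(1-|F_n(z)|^2)-P[\log(1-|F_n|^2)](z)\ge0 .
\]
This is the entropy of the measure with coefficients $\gamma_n,\gamma_{n+1},\dots$, and $\KK_0=\KK$. From \eqref{rec},
\[
1-|f_n|^2=\frac{(1-|\gamma_n|^2)(1-|F_{n+1}|^2)}{|1+\bar\gamma_nF_{n+1}|^2},
\qquad\text{so}\qquad
\KK_n-\KK_{n+1}=\log\frac{1-|zf_n|^2}{1-|f_n|^2}\le\frac{C(1-|z|)}{1-|F_{n+1}|}.
\]
Lemma \ref{L3} with $Q=1$ gives $F_n^\#\le\sqrt{6\HH}$ for all $n\ge1$. Since $F_n(0)=0$, at each Lebesgue point $\xi$ we get $1/(1-|F_n(r\xi)|)\le C_\xi(1-r)^{-1/4}$, uniformly in $n\ge1$. With $n(r)=\lceil(1-r)^{-1/2}\rceil$, it follows that
\[
\KK(r\xi)\le\KK_{n(r)}(r\xi)+C_\xi(1-r)^{1/4}.
\]
By the Szeg\H o--Verblunsky formula,
\[
\int\KK_n(r\xi)\,dm(\xi)\le-\int\log(1-|f_n|^2)\,dm=-\sum_{k\ge n}\log(1-|\gamma_k|^2).
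\]
Therefore
\[
\int_\T\int_0^1\KK_{n(r)}(r\xi)\,\frac{dr}{1-r}\,dm(\xi)\le C\sum_{k\ge1}|\gamma_k|^2\log k<\infty ,
\]
and the inner integral is finite for almost every $\xi$. \qed

\subsection{Proof of Theorem \ref{T5}}

Fix $c\in\mathbb C^J$ and take $a=c/\sqrt{\log N}$. By the uniformity in Theorem \ref{T1}, $\mathcal Z_N\to e^{|c|^2}$. This is convergence of the Laplace transforms, and i) follows.

Almost surely, $\mathcal N-\pi^{-1}\Im(X(\xi_1)-X(\xi_2))$ equals $N$ times the normalized length of the arc. So ii) follows from i) and from Proposition \ref{P1} with $a=0$. Part iii) is the case $a=0$ of the comparison of covariances in the proof of Theorem \ref{T2}. \qed

\section{Appendix: proof of Theorem \ref{T4}}

Put $\varepsilon_k=\sqrt{\eta_{N_k}}$ and $N_0=0$. We require
\[
N_1\ge2,\qquad \varepsilon_1\le\tfrac14,\qquad N_{k+1}\ge2N_k,\qquad \varepsilon_{k+1}\le2^{-k-2}/N_k\qquad(k\ge1).
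\]
Let $w_k=|\varphi_{N_k}|^{-2}$. By \eqref{rec}, $|\log(w_k/w_{k-1})|\le3\varepsilon_k$. So $\mu=w\,m$, where $w=\lim w_k$ is positive and continuous, and $|\log(w/w_k)|\le3/N_k$.

Write $N=N_k$, $\varepsilon=\varepsilon_k$ and $r=1-1/N$. Replacing $w$ by $w_k$ changes each determinant by a bounded factor. Since $|\zeta-\xi|^2\le|\zeta-r\xi|^2/r$, it is enough to bound the ratio with $r\xi$ in place of $\xi$.

We use the formula of Geronimo--Case and Borodin--Okounkov \cite{GC,BO}. For a function $u$ on $\T$, let $H_u=(\hat u(-i-j-1))_{i,j\ge0}$. If $D=\exp\sum_{n\ge0}v_nz^n$ is analytic and zero-free near $\overline\D$, the formula states that
\[
D_N(|D|^2m)=|D(0)|^{2N}\exp\Big(\sum_nn|v_n|^2\Big)\det(1-H_u^*H_u),\qquad u=\zeta^ND/\bar D .
\]
Apply it to $D=1/\varphi_N^*$, for which $u=b_N$ and $H_u=0$. Then apply it to $D=(1-r\bar\xi z)^\alpha/\varphi_N^*$. With $v=\exp(2i\alpha\arg(1-r\bar\xi\zeta))$, we obtain
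\begin{equation}\label{BO}
\begin{split}
\frac{D_N(|\zeta-r\xi|^{2\alpha}w_km)}{D_N(w_km)}
&=\frac{|\Phi_N^*(r\xi)|^{2\alpha}}{(1-r^2)^{\alpha^2}}\det(1-H_{b_Nv}^*H_{b_Nv})\\
&\le C_\alpha N^{\alpha^2}\exp\big(-\|H_{b_Nv}\|_{\rm HS}^2\big).
\end{split}
\end{equation}
Here we used $|\Phi_N^*|\le\prod_k(1+\varepsilon_k)$.

By \eqref{rec}, $b_N=-\varepsilon+z^Mg$, where $M=N-N_{k-1}\ge N/2$ and $g$ is analytic with $|g|\le2$. Since $\int|v'|^2dm\le C_\alpha N$,
\[
\|H_{z^Mgv}\|_{\rm HS}^2\le4\|H_{z^Mv}\|_{\rm HS}^2\le4\sum_{n>M}n|\hat v(-n)|^2\le C_\alpha .
\]
Let $\tilde v=\exp(2i\alpha\arg(1-\bar\xi\zeta))$. Its Fourier coefficient of index $-n$ has modulus $|\sin\pi\alpha|/(\pi(n+\alpha))$. Moreover
\[
\int|v-\tilde v|^2dm\le C_\alpha\sum_{n\ge1}\frac{(1-r^n)^2}{n^2}\le\frac{C_\alpha}N .
\]
It follows that
\[
\|H_v\|_{\rm HS}\ge\Big(\sum_{n=1}^Nn|\hat v(-n)|^2\Big)^{1/2}\ge\frac{|\sin\pi\alpha|}{\pi}\sqrt{\log N}-C_\alpha .
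\]
Hence $\|H_{b_Nv}\|_{\rm HS}^2\ge\varepsilon^2\,\frac{\sin^2\pi\alpha}{2\pi^2}\log N-C_\alpha$, uniformly in $\xi$. Inserting this in \eqref{BO} proves the theorem. \qed

\end{document}
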